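\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sect}[1]{\par\bigskip\noindent{\bf\large #1}\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\title{Asymptotically Optimal Multi-Armed Bandit Policies\\ under Several Known or Random Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal coefficient of $\log n$ in the regret of a multi-armed bandit problem in which several average cost constraints must hold in every period and on every sample path. Each cost may be known, or random with an unknown distribution. We first prove a lower bound for feasible uniformly fast policies, and then construct a policy that attains it. The coefficient is the value of a program with two families of linear constraints. One asks for information. The other asks for a reserve of unspent budget, jointly over all resources. The two requirements cannot in general be priced separately: in one example the coefficient is the maximum of the two prices and not their sum. When all costs are known, the result holds at every parameter, and it corrects the constant of Burnetas, Kanavetas and Katehakis in the degenerate case. When some costs are random, it holds for all parameters in general position. We end with explicit constants for Normal rewards.
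\end{abstract}

\sect{1. Introduction}

A controller takes one sample per period from one of $k$ independent populations. A sample yields a reward $X$ and incurs a vector $c\in\R^L$ of costs. A budget $c^0\in\R^L$ arrives in every period, and what is not spent is carried forward. We call $D=c^0-c$ the {\sl gain} of the sample. Successive pairs $(X,D)$ from population $i$ are iid with a law $\theta_i$, known only to belong to a family $\Theta_i$. The reward and the costs of a sample may be dependent. We write $\theta=(\theta_1,\dots,\theta_k)$, $\mu_i=E_{\theta_i}X$ and $d_i=E_{\theta_i}D$.

An adaptive policy $\pi$ selects the population $A_t$ of period $t$ from the past observations, and it is given no horizon. Let $T_i(n)$ be the number of samples from population $i$ in the first $n$ periods. The policy is {\sl feasible} if the average cost never exceeds $c^0$, that is, if almost surely
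\begin{equation}\label{feas}
Z_n:=D_1+\dots+D_n\ge 0,\qquad n=1,2,\dots
\end{equation}
Vector inequalities are coordinatewise. We make three standing assumptions.
\begin{itemize}
\item There is a known set $U\subseteq\{1,\dots,L\}$ of constraints whose costs may be random. For $l\notin U$, coordinate $l$ of the gain of population $i$ is a known real constant $d_{il}$.
\item Rewards have finite means. Costs are bounded, and scaled so that $D\in[-1,1]^L$.
\item Population 1 is cheap: every coordinate of its gain is always at least some $\delta>0$. It may stand for an idle period.
\end{itemize}

Burnetas, Kanavetas and Katehakis \cite{BKK15} study the case $L=1$, $U=\emptyset$, with rational costs. Their main theorem states that, under three conditions on the families, a block policy has regret at most $(M(\theta)+o(1))\log n$. Here $M(\theta)=\sum_i\phi_i/K_i$ is a sum of reduced costs divided by Kullback--Leibler numbers. In \cite{BKK25} they treat several known costs.

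We find the optimal constant $C(\theta)$ for every $L$ and every $U$. Theorem 1 is the lower bound, and Theorem 2 gives a policy that attains it. The constant reduces to $M(\theta)$ when the costs are known and the dual linear program has a unique solution. Otherwise it can differ in three ways.
\begin{enumerate}
\item If the dual solution is not unique, populations must be explored jointly. Already in the Normal model of \cite{BKK15}, $M(\theta)$ is then unattainable on an open set of parameters (Example 1).
\item Random costs can force the controller to hold a reserve of order $\log n$. Several constraints together may require a reserve although none of them does alone, and it may be best to hold it in a resource whose costs are not random (Example 2).
\item Exploration can pay for the reserve, so that $C(\theta)$ is in general not the sum of an information term and a reserve term (Example 2).
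\end{enumerate}
If $U=\emptyset$, no parameter is excluded. If $U\neq\emptyset$, we exclude the irregular parameters defined in Section 2, and we claim only feasibility there. Our results are asymptotic, and one ingredient of the policy is obtained by compactness. We do not address its practical performance.

The unconstrained theory is due to Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK96}. For random costs, the closest works that we know establish the order $\log n$ but not the constant. Kumar and Kleinberg \cite{KK} treat several replenished resources, with a known horizon and a unique nondegenerate optimum, by steering the stocks towards logarithmic thresholds. Elumar, Tekin and Ya\u{g}an \cite{ETY} treat (\ref{feas}) with one random cost and no horizon. For logarithmic regret under a total budget see \cite{FJ,LSY}.

Several of our ingredients come from earlier work. The information constraints are those of Graves and Lai \cite{GL}, and for $U=\emptyset$ our program is of their type; see also \cite{CMP}. The scheme of estimating, testing and then committing appears in \cite{LS17,DM}. For tests built on compactness and on $F_\sigma$ sets see \cite{DP,RR}, and for general reward classes without constraints see \cite{EV}. The reserve constraints extend the Cram\'er--Lundberg exponent of ruin theory \cite{AA} to a controlled walk in several dimensions. Minimizing a Lyapunov drift to obtain the best overflow exponent is an idea from queueing \cite{SR,VL}. We combine it with an exponential drift bound \cite{Haj} and quadratic smoothing \cite{Nes}.

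\sect{2. Model Description and Preliminaries}

For $y\in\R^k$ put $d(y)=\sum_iy_id_i$. The complete information program and its dual are
\[
z^*(\theta)=\max\Big\{\sum_i\mu_ix_i:\ x\ge0,\ \sum_ix_i=1,\ d(x)\ge0\Big\}
=\min_{\lambda\in\R^L_+}\max_i\,(\mu_i+\lambda\cdot d_i).
\]
The reduced costs are $\phi_i(\lambda)=z^*-\mu_i-\lambda\cdot d_i$. The set of dual solutions is
\[
\Lambda(\theta)=\{\lambda\ge0:\ \phi_i(\lambda)\ge0\text{ for all }i\}.
\]
Let $O$ be the set of populations used by some optimal $x$, and $J$ the set of constraints that are tight at every optimal $x$. We call $s(\theta)=(O,J)$ the {\sl pattern} of $\theta$. By strict complementarity \cite{GT} there is an optimal pair $x^*,\lambda^*$ with
\begin{equation}\label{sc}
i\in O\iff x_i^*>0\iff\phi_i(\lambda^*)=0,\qquad
l\in J\iff\lambda^*_l>0\iff d(x^*)_l=0 .
\end{equation}
Since population 1 is cheap, we can also fix $x^\circ>0$ with $d(x^\circ)>0$.

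Put $\rho(\theta,y)=\sum_i(z^*-\mu_i)y_i$. The regret is $R_\pi(\theta,n)=nz^*-E_\theta\sum_{t\le n}X_t$. By Wald's identity $E_\theta Z_n=d(E_\theta T(n))$. Hence, for every $\lambda\in\Lambda(\theta)$,
\begin{equation}\label{reg}
R_\pi(\theta,n)=\rho(\theta,E_\theta T(n))=\sum_i\phi_i(\lambda)E_\theta T_i(n)+\lambda\cdot E_\theta Z_n .
\end{equation}

We say that laws converge if they converge weakly and their mean rewards converge. This topology is metrizable. Every $\lambda\in\Lambda(\theta)$ satisfies $\delta\sum_l\lambda_l\le\max_i\mu_i-\mu_1$. So $\Lambda$ is locally bounded and $z^*$ is continuous. For $p\in\R^L$, we write $p_U$ for its restriction to $U$ and $|p|$ for its Euclidean norm.

\head{Definition 1.} A parameter $\theta$ is {\sl regular} if

(R1) all $\lambda\in\Lambda(\theta)$ have the same $\lambda_U$;

(R2) whenever $i\in O$, $p\ge0$ and $p\cdot D=0$ almost surely under $\theta_i$, we have $p_U=0$.

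\medskip
Multiple optimal solutions are allowed, and so is degeneracy in the known costs. If $U=\emptyset$, every parameter is regular. Some restriction is necessary when $U\ne\emptyset$: a population with a random gain of mean zero can force regret of order $\sqrt n$, even when $\theta$ is known \cite{KK}.

We say that $\theta$ is in {\sl general position} if the covariance matrix of $D_U$ is nonsingular under each $\theta_i$, $i\neq1$, and every submatrix of $(d_{il})$ has the largest rank compatible with its known columns $l\notin U$. These conditions are open. The second fails only on a Lebesgue null set of mean costs.

\head{Lemma 1.} A parameter in general position is regular.

\medskip
From now on $\Theta$ is a nonempty open subset of $\Theta_1\times\dots\times\Theta_k$ that consists of regular parameters. The {\sl standard choice} is the set of all parameters in general position. For $U=\emptyset$ this is the whole product. We put $\Theta(s)=\{\theta\in\Theta:s(\theta)=s\}$.

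\head{Definition 2.} As in \cite{BKK15}, a policy is {\sl f-UF} (feasible and uniformly fast) if, for every $\theta\in\Theta$, it is feasible and $R_\pi(\theta,n)=o(n^a)$ for all $a>0$.

\medskip
The lemmas and Proposition 1 are proved in the appendix.

\sect{3. Lower Bound for the Regret}

Fix $\theta\in\Theta$ with pattern $(O,J)$, and let $I$ denote the Kullback--Leibler information. The first set below contains the better parameters that sampling from $O$ cannot detect:
\begin{align*}
\Delta(\theta)&=\{\theta'\in\Theta:\ \theta'_i=\theta_i\text{ for all }i\in O,\ z^*(\theta')>z^*(\theta)\},\\
Q(\theta)&=\{p\in\R^L_+:\ \Psi_i(p)>1\text{ for all }i\in O\},\qquad \Psi_i(p)=E_{\theta_i}e^{-p\cdot D}.
\end{align*}
For $p\in Q(\theta)$, the quantity $e^{-p\cdot Z_n}$ grows in mean whichever optimal population is sampled.

Call $y\in(0,\infty)^k$ {\sl admissible} for $\theta$ if $d(y)\ge0$ and
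\begin{align}
\sum_{i\notin O}y_iI(\theta_i,\theta'_i)&\ge1\quad\text{for all }\theta'\in\Delta(\theta),\label{info}\\
p\cdot d(y)&\ge1\quad\text{for all }p\in Q(\theta).\label{res}
\end{align}
With $\inf\emptyset=\infty$, define
\[
C(\theta)=\inf\{\rho(\theta,y):\ y\text{ admissible for }\theta\}.
\]
If $U=\emptyset$ then $Q(\theta)=\emptyset$, because $p\cdot d(x^*)\ge0$ gives $p\cdot d_i\ge0$ for some $i\in O$.

\head{Proposition 1.} (i) Let $\mathcal B=\{b\in\R^L_+:p\cdot b\ge1\text{ for all }p\in Q(\theta)\}$. Then
\begin{equation}\label{dual}
C(\theta)=\inf_{\eta,\,b}\ \max_{\lambda\in\Lambda(\theta)}\Big\{\sum_{i\notin O}\eta_i\phi_i(\lambda)+\lambda\cdot b\Big\},
\end{equation}
where $b\in\mathcal B$ and $\eta=(\eta_i)_{i\notin O}$ ranges over the positive vectors that satisfy (\ref{info}).

(ii) Let $\Theta$ be the standard choice, and suppose that $U=\emptyset$ or that every $\Theta_i$ is convex. If $\Lambda(\theta)=\{\lambda\}$, then
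\[
C(\theta)=\sum_{i\notin O}\frac{\phi_i(\lambda)}{K_i}+\inf_{b\in\mathcal B}\lambda\cdot b,\qquad
K_i=\inf\{I(\theta_i,\nu):\ \nu\in\Theta_i,\ E_\nu(X+\lambda\cdot D)>z^*\}.
\]

For $U=\emptyset$ the last term vanishes, and (ii) is the constant $M(\theta)$ in the form given in \cite{BKK25}.

To a pattern $(O,J)$ we attach a cone and a subspace,
\[
\mathcal T=\{p:\ p_l\ge0\text{ for }l\notin J\},\qquad
H=\{p:\ p_l=0\text{ for }l\notin J\setminus U,\ \ p\cdot d_i=0\text{ for }i\in O\}.
\]
Both depend only on the pattern and the known costs. Let $\bar p$ be the orthogonal projection of $p$ on $H^\perp$. Then $|p_U|\le|\bar p|$, and $p\in\mathcal T$ implies $\bar p\in\mathcal T$. The gains of the populations in $O$ lie in $H^\perp$.

\head{Lemma 2.} Let $\theta\in\Theta(s)$.

(i) There is $\kappa>0$ such that $\max_{i\in O}p\cdot d_i\ge\kappa|\bar p|$ for $p\in\mathcal T$, and $E_{\theta_i}(p\cdot D)^2\ge\kappa|p_U|^2$ for $p\ge0$, $i\in O$.

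(ii) If $\theta^n\to\theta$ in $\Theta(s)$, $p^n\in Q(\theta^n)$ and $p^n\to p$, then $tp\in Q(\theta)$ for all $t>1$. In particular, $Q(\theta)$ is bounded away from $0$.

\head{Lemma 3.} Let $\pi$ be f-UF, and let $\theta'\in\Delta(\theta)$ have $I(\theta_i,\theta'_i)<\infty$ for all $i$. Then
\[
\liminf_{n\to\infty}\ \frac1{\log n}\sum_{i\notin O}E_\theta T_i(n)\,I(\theta_i,\theta_i')\ge1 .
\]

\head{Lemma 4.} Let $\pi$ be f-UF, $p\in Q(\theta)$ and $0<\epsilon<1$. Then the set of $n$ with $p\cdot E_\theta Z_n<(1-\epsilon)\log n$ has density zero.

\head{Theorem 1.} Let $\pi$ be f-UF and $\theta\in\Theta$. There is a set $\mathcal N$ of positive integers, of density one, such that
\[
\liminf_{n\to\infty,\ n\in\mathcal N}\frac{R_\pi(\theta,n)}{\log n}\ge C(\theta).
\]
In particular $\limsup_nR_\pi(\theta,n)/\log n\ge C(\theta)$. If $U=\emptyset$, then $\mathcal N$ can be taken to contain every $n$.

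\head{Proof.} Let $Q_J$ be the set of $p\in Q(\theta)$ that vanish outside $J$. Apply Lemma 4 to rational $\epsilon$ and to a countable dense subset of $Q_J$. A diagonal argument gives a set $\mathcal N$ of density one that meets each of these exceptional sets in finitely many points. If $Q_J$ is empty, nothing needs to be removed.

Suppose that $R_\pi(\theta,n)/\log n\to\ell<\infty$ along a sequence in $\mathcal N$. By feasibility we can write $E_\theta T(n)/\log n=\sum_vw_v(n)v$, where $w_v(n)\ge0$ and $v$ runs over the vertices of the primal program. By (\ref{reg}) the weights of the nonoptimal vertices are bounded. Pass to a subsequence along which they converge, and let $y$ be the limit of the nonoptimal part of the sum. Then $y\ge0$, $d(y)\ge0$ and $\rho(\theta,y)=\ell$.

An optimal vertex $v$ has $v_i=0$ for $i\notin O$ and $d(v)_l=0$ for $l\in J$. Hence $E_\theta T_i(n)/\log n\to y_i$ for $i\notin O$, and $E_\theta Z_{n,l}/\log n\to d(y)_l$ for $l\in J$. It follows that $p\cdot d(y)\ge1$ for all $p\in Q_J$. By Lemma 3, for any $\epsilon>0$ the vectors
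\[
y^w=y+\epsilon x^\circ+wx^*,\qquad w=1,2,\dots,
\]
satisfy (\ref{info}). Alternatives with an infinite information number are covered because $y^w>0$.

We claim that some $y^w$ satisfies (\ref{res}). Otherwise there are $p^w\in Q(\theta)$ with $p^w\cdot d(y^w)<1$. They are bounded, since $d(x^\circ)>0$. Let $p$ be a limit point. By (\ref{sc}) it vanishes outside $J$, and $p\cdot d(y)+\epsilon\,p\cdot d(x^\circ)\le1$. By Lemma 2(ii), $tp\in Q_J$ for all $t>1$. So $p\neq0$ and $p\cdot d(y)\ge1$, a contradiction.

Since $\rho(\theta,x^*)=0$, we obtain $C(\theta)\le\ell+\epsilon\rho(\theta,x^\circ)$. Let $\epsilon\to0$.\done

\sect{4. Blocks and Block Based Policies}

Our policy works in rounds. Round $m$ has an estimation block, a test block and possibly a control block. The {\sl loss} of a set of periods is the sum of $z^*-\mu_{A_t}$ over them, so the regret is the expected loss of the first $n$ periods. We write $Y_m=\log\log m$. Implied constants may depend on $\theta$, but not on $m$ or $n$.

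For a pattern $s=(O,J)$, let $V_s$ be the set of $\theta\in\Theta$ for which some $\lambda\in\Lambda(\theta)$ vanishes outside $J$ and has $\phi_i(\lambda)=0$ for all $i\in O$. This set is closed in $\Theta$ and contains $\Theta(s)$. Under the condition of Section 5, $\Theta$ is $\sigma$-compact, that is, a countable union of compact sets. We assume this here and fix compact sets
\[
B_1(s)\subseteq B_2(s)\subseteq\cdots\qquad\text{with union }\Theta\setminus V_s .
\]

A {\sl plan of level $j$} consists of a pattern $s$, vectors $y\in(0,\infty)^k$ and $b\in(0,\infty)^L$, a number $\gamma>0$, and a finite set $\mathcal F$ of $k$-tuples $f=(f_1,\dots,f_k)$ of bounded continuous functions on $\R^{1+L}$. We require that
\begin{equation}\label{cover}
\text{for each }\theta'\in B_j(s)\text{ there is }f\in\mathcal F\text{ with }\int e^{f_i}\,d\theta'_i\le1\text{ for all }i.
\end{equation}
The plan {\sl fits} $\theta$ if
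\begin{equation}\label{fit}
s(\theta)=s,\qquad d(y)>b,\qquad\inf_{p\in Q(\theta)}p\cdot b>1,\qquad
\sum_iy_i\int f_i\,d\theta_i>1+\gamma\ \text{ for all }f\in\mathcal F.
\end{equation}
Its {\sl size} is the largest of the numbers $y_i$, $b_l$, $1/b_l$.

The first two blocks of a round finance themselves. Each keeps an account of its own gains, starting from $0$. Before each prescribed sample it takes extra samples from population 1 until every coordinate of the account is at least 1. Extra samples are used only for the account.

\head{a) Estimation block.} Take $m^8$ samples from every population. Let $\hat\theta$ be the vector of empirical laws, and $\hat\Psi_i$ the empirical version of $\Psi_i$. The block has length $O(m^8)$. For large $m$, with probability at least $1-e^{-m}$,
\begin{equation}\label{acc}
|\hat\Psi_i(p)-\Psi_i(p)|\le m^{-3}\qquad\text{for all $i$ and all }|p|\le Y_m+L .
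\end{equation}
Indeed, on this ball $e^{-p\cdot D}$ is bounded and Lipschitz in $p$, with constants $m^{o(1)}$. Hoeffding's inequality on a grid of mesh $m^{-4}$ bounds the failure probability by $\exp(-m^{2-o(1)})$.

\head{b) Test block.} Given a plan, make $m^2$ sweeps, each with $\lceil m^8y_i\rceil$ samples from every population $i$. The plan {\sl passes} if, for every $f\in\mathcal F$, the sum of $f_{A_t}(X_t,D_t)$ over these prescribed samples is at least $m^{10}$. Finally, take extra samples from population 1 until coordinate $l$ of the account is at least $m^{10}b_l+m^8$ for every $l$.

\head{Lemma 5.} Consider a test block with a plan of level $j$ and size at most $Y_m$.

(i) Its length is at most $O(Y_mm^{10})$. If the plan fits $\theta$, its expected loss is at most $m^{10}\rho(\theta,y)+O(Y_mm^8)$. The implied constants do not depend on the plan.

(ii) If $\theta\in B_j(s)$, the plan passes with probability at most $\exp(-m^{10})$.

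(iii) If the plan fits $\theta$, it passes with probability at least $1-e^{-m}$, once $m$ exceeds a bound that depends only on the plan.

\head{c) Control block.} The inputs are a pattern $s=(O,J)$, the functions $\hat\Psi_i$, a score $S\in[m^{10},m^{11}]$, and a reserve $\tau$ with $\beta:=\tau/S\in[1/Y_m,Y_m]^L$. Define
\[
\mathcal P=\{q-q':\ q\ge0,\ \ q\cdot\beta\le1-1/m,\ \ 0\le q'_l\le m^{-2}1\{l\in J\}\text{ for all }l\},
\]
and let $\bar{\mathcal P}$ be its projection on $H^\perp$. For $u\in\R^L$ put
\[
W(u)=\max_{p\in\bar{\mathcal P}}\Big(-p\cdot u-\frac{m^4}2|p|^2\Big)\ge0,
\]
and let $p(u)$ be the maximizer. It is the point of $\bar{\mathcal P}$ nearest to $-u/m^4$.

Let $u_t$ be the total gain of the first $t$ periods of the block. In the next period,
\[
\text{sample a population $i\in O$ that minimizes }\hat\Psi_i(p(u_t)).
\]
The full length of the block is $\lfloor e^{(1-3/m)S}\rfloor$. It stops at once, and {\sl fails}, if $\tau_l+u_{t,l}<1$ for some $l$, or if $u_{t,l}>m^{14}$ for some $l\in J$. It also fails if it ends with $u_{t,l}<-m^8$ for some $l$.

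The inputs are {\sl good} for $\theta$ if $s=s(\theta)$, (\ref{acc}) holds, and $p\cdot\beta\ge1-1/(2m)$ for all $p\in Q(\theta)$.

\head{Lemma 6.} Fix $\theta\in\Theta$. The following bounds are uniform in the inputs and in $t\ge0$.

(i) If $\theta\in V_s$, the expected loss of the control block, truncated after $t$ periods, is at most $O(m^{14})$.

(ii) If the inputs are good and $m$ is large, this expected loss is at most $O(m^3)$, and the block fails with probability at most $e^{-m}$.

\sect{5. Asymptotically Optimal Policies}

We need one condition on the families.

\head{(C)} Each $\Theta_i$ is a countable union of compact sets $E$ with the following property. If $\nu_n\to\nu$ in $E$ and $\nu'\in\Theta_i$, then there are $\nu_n'\in\Theta_i$ with $\nu'_n\to\nu'$ and $\limsup_nI(\nu_n,\nu'_n)\le I(\nu,\nu')$.

\head{Remark 1.} Condition (C) holds in the following cases.

a) The family is indexed by a $\sigma$-compact subset of a Euclidean space, the law and its mean are continuous in the parameter, and $I$ is continuous in its first parameter. Take $\nu_n'=\nu'$. This includes Normal rewards with known or unknown variances, combined with known costs or with independent Bernoulli costs whose parameters lie in $(0,1)$.

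b) The family consists of all laws on a given compact subset of $\R^{1+L}$. To see this, couple $\nu$ and $\nu_n$ so that the distance tends to $0$ in probability. This gives Markov kernels that carry $\nu$ to $\nu_n$. Let them act as the identity on a $\nu$-null set that carries the singular part of $\nu'$. The images $\nu'_n$ of $\nu'$ converge to $\nu'$, and $I(\nu_n,\nu_n')\le I(\nu,\nu')$ by the data processing inequality.

\head{Lemma 7.} Under (C) there exist compact sets $E^1\subseteq E^2\subseteq\cdots$ with union $\Theta$, and functions $a_j:E^j\to(0,\infty]$ with $a_j(\theta)\to C(\theta)$, with the following property. For each $j$ there are a finite list of plans of level $j$ and a rule that selects one of them from $\hat\theta$. For all $m$ beyond a bound depending only on $j$, and all $\theta\in E^j$, with probability at least $1-e^{-m}$ the selected plan fits $\theta$ and has $\rho(\theta,y)\le a_j(\theta)$.

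\medskip
Choose integers $16\le m_1<m_2<\cdots$ so that $m_j$ exceeds the bound of Lemma 7 and the bounds of Lemma 5(iii) for the $j$th list, and so that all plans in that list have size at most $Y_{m_j}$. Round $m$ has level $j$ if $m_j\le m<m_{j+1}$.

\head{POLICY $\pi^0$:} Start with $S=0$ and $\tau=0$. For $m=m_1,m_1+1,\dots$ do the following.

\head{Step 1.} Run an estimation block, and select a plan $(s,y,b,\gamma,\mathcal F)$ of the current level by Lemma 7. If $s$ differs from the pattern of the previous round, reset $S$ and $\tau$ to $0$.

\head{Step 2.} Run a test block. If the plan does not pass, reset $S$ and $\tau$ to $0$ and end the round. Otherwise add $m^{10}$ to $S$ and $m^{10}b$ to $\tau$.

\head{Step 3.} Run a control block. If it fails, reset $S$ and $\tau$ to $0$.

\medskip
In Step 3, $\tau/S$ is a convex combination of the vectors $b$ of the plans that have passed since the last reset. So the inputs lie in the required ranges.

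\head{Theorem 2.} Under condition (C), the policy $\pi^0$ is f-UF and
\[
\limsup_{n\to\infty}\frac{R_{\pi^0}(\theta,n)}{\log n}=C(\theta)\qquad\text{for all }\theta\in\Theta .
\]

\head{Proof.} {\sl Feasibility.} We show by induction that the stock $Z$ is at least $\tau$ at the start of each round. The accounts of the first two blocks are never negative. If the plan passes, each coordinate of the stock exceeds the new $\tau$ by at least $m^8$. The control block samples only when $\tau+u_t\ge1$, so (\ref{feas}) holds throughout. It ends either with $u_t\ge-m^8$ or with $\tau$ reset to $0$. This completes the induction.

{\sl The number of rounds.} Fix $\theta\in\Theta$. The estimation and test blocks of a round use only their own observations, so they are independent of the earlier rounds. Call round $m$ {\sl lucky} if (\ref{acc}) holds, the selected plan fits $\theta$ and passes, and the control block either does not fail or has inputs that are not good. By Lemmas 5--7, for large $m$ the round is unlucky with probability at most $4e^{-m}$. Let $m^*$ be the last unlucky round, or $m_1$ if there is none. All moments of $m^*$ are finite.

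Put $\bar m=2(m^*)^2$ and consider a round $m>\bar m$. The rounds up to $m^*$ contribute at most $(m^*)^{11}$ to $S$, and all later plans fit $\theta$. Hence, for $p\in Q(\theta)$,
\[
p\cdot\tau\ge S-(m^*)^{11}\ge\big(1-1/(2m)\big)S .
\]
So the inputs of every round $m>\bar m$ are good. Its control block therefore does not fail, has full length, and has score $S\ge\sum_{\bar m<r\le m}r^{10}$.

Let $m(n)$ be the round that contains period $n$, and put $\Sigma_n=\sum_{m_1\le m\le m(n)}m^{10}$. If $m=m(n)-1$ exceeds $\bar m$, its control block was completed within $n$ periods, so
\[
(1-3/m)\big(\Sigma_n-m(n)^{10}-\bar m^{11}\big)\le\log(n+1).
\]
Otherwise $\Sigma_n\le(\bar m+1)^{11}$. For every $\epsilon>0$ we also have
\begin{equation}\label{last}
Y_{m(n)}\,m(n)^{10}\le\epsilon\Sigma_n+O_\epsilon(1).
\end{equation}
Since $E_\theta\bar m^{11}<\infty$, these bounds give
\begin{equation}\label{sigma}
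E_\theta\Sigma_n=\sum_mm^{10}P_\theta(m\le m(n))\le(1+o(1))\log n .
\end{equation}

{\sl Estimation and test blocks.} Suppose first that $C(\theta)<\infty$. By Lemmas 5(i) and 7, the expected loss of these two blocks in round $m$ is at most $(C(\theta)+o(1))m^{10}$. This loss is independent of the event $\{m\le m(n)\}$. Truncating the last round at period $n$ changes the total by $O(Y_{m(n)}m(n)^{10})$. By (\ref{last}) and (\ref{sigma}), these blocks contribute at most $(C(\theta)+o(1))\log n$ to the regret. If $C(\theta)=\infty$, the bound on their lengths and $m(n)\le m_1+n$ give a contribution of $O(\log n\,\log\log n)$.

{\sl Control blocks with $\theta\notin V_s$.} Here $\theta\in B_j(s)$ for all large $j$. A control block with pattern $s$ in round $m$ has score $S=r^{10}+\dots+m^{10}$ for some $r\le m$, and plans with pattern $s$ have then passed in all of the rounds $r,\dots,m$. By Lemma 5(ii) and independence, this event has probability $O(e^{-S})$. The constant accounts for the finitely many rounds of low level. The expected total length of all such blocks is therefore
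\[
O\Big(\sum_m\sum_{r\le m}e^{-3(r^{10}+\dots+m^{10})/m}\Big)=O\Big(\sum_mme^{-3m^9}\Big)=O(1).
\]

{\sl Control blocks with $\theta\in V_s$.} Condition on the history at the start of the block. This fixes its inputs and the number of periods left before $n$. By Lemma 6(i), the blocks whose inputs are not good contribute at most $O(\sum_mm^{14}P_\theta(\bar m\ge m))=O(1)$. By Lemma 6(ii) and (\ref{sigma}), the others contribute at most $O(1+\sum_mm^3P_\theta(m\le m(n)))=o(\log n)$.

Thus $\pi^0$ is f-UF, and its upper limit is at most $C(\theta)$. Theorem 1 gives equality.\done

\sect{6. Normal Rewards with Known Variances}

In both examples the rewards are Normal with unknown means and known variances $\sigma_i^2$, independent of the costs, and $\Theta$ is the standard choice. Condition (C) holds by Remark 1.

\head{Example 1: one known cost.} Let the costs be $1,2,3$ and let $c^0=2$, so that the gains are $1,0,-1$. Suppose that $\mu_3>\mu_2$ and $g:=2\mu_2-\mu_1-\mu_3>0$. Then $O=\{2\}$ and $\Lambda=[\mu_3-\mu_2,\ \mu_2-\mu_1]$. At the two ends of $\Lambda$, the pair $(\phi_1,\phi_3)$ equals $(g,0)$ and $(0,g)$. We may take $b=0$ in (\ref{dual}), so the objective is $g\max(\eta_1,\eta_3)$.

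An alternative has $\mu_1'+\mu_3'>2\mu_2$ or $\mu_1'>\mu_2$. For the first kind, (\ref{info}) becomes
\[
\frac{\sigma_1^2}{\eta_1}+\frac{\sigma_3^2}{\eta_3}\le\frac{g^2}2 .
\]
This implies the constraint for the second kind, because $\mu_2-\mu_1>g$. Hence
\[
C(\theta)=\frac{2(\sigma_1^2+\sigma_3^2)}g .
\]
The model of \cite{BKK15} allows these costs. Its optimal basic matrix is that of populations 2 and 3, for which $\phi_3=0$, so $M(\theta)\le2\sigma_1^2/g$. By Theorem 1, no f-UF policy attains that value. Thus Theorem 2 of \cite{BKK15}, as stated in the version cited, needs a nondegeneracy hypothesis, and the ratio $C/M$ can be arbitrarily large.

\head{Example 2: two known costs and one random cost.} Let $k=4$, $L=3$ and $U=\{3\}$. Below, $\xi_q$ is a Bernoulli variable of mean $q$. The controller knows only that the three Bernoulli parameters lie in $(0,1)$.
\[
\begin{array}{c|cccc}
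i&1&2&3&4\\\hline
D&(1,1,1)&(-1,1,\xi_{2/3})&(1,-1,-\xi_{1/3})&(0,0,-\xi_{1/3})\\
\mu_i&-5&-2&1&1
\end{array}
\]
This parameter is in general position. The linear program gives
\[
z^*=0,\qquad x^*=(0,\tfrac13,\tfrac13,\tfrac13),\qquad \Lambda=\{(t,t,3):0\le t\le1\},\qquad\phi_1=2-2t .
\]
The alternatives are those with $\mu_1'>-3$, so (\ref{info}) reads $\eta_1\ge\sigma_1^2/2$.

Put $x=e^{p_3}$. A vector $p\ge0$ belongs to $Q(\theta)$ if and only if
\[
x>1\qquad\text{and}\qquad\frac{3x}{x+2}<e^{p_1-p_2}<\frac{x+2}3 .
\]
These inequalities force $x>4$ and $e^{p_1}>2$, and the point $(\log2,\,0,\,2\log 2)$ lies in the closure of $Q(\theta)$. Hence
\[
\mathcal B=\{b\ge0:\ b_1+2b_3\ge1/\log2\}.
\]
The set $Q(\theta)$ meets no coordinate axis, so no single constraint accounts for this reserve.

With $\eta_1=\sigma_1^2/2$, the objective in (\ref{dual}) is $\max(\sigma_1^2,\,b_1+b_2)+3b_3$. It is minimized by $b=(1/\log2,\,0,\,0)$, a reserve held entirely in a resource with known costs. Thus
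\[
C(\theta)=\max\Big(\sigma_1^2,\ \frac1{\log2}\Big).
\]
Constraint (\ref{info}) alone would give $\sigma_1^2$, and constraint (\ref{res}) alone would give $1/\log2$. The same samples from population 1 serve both purposes.

\sect{Appendix: Proofs}

\head{Proof of Lemma 1.} For $i\ne1$, (R2) follows from the covariance condition. For $i=1$ it holds because all gains are positive.

For (R1), consider the matrix $(d_{il})_{i\in O,\,l\in J}$. By (\ref{sc}), $x^*$ gives a linear relation among its rows, so its rank is less than $|O|$. The difference $p$ of two dual solutions vanishes outside $J$ and gives a linear relation among its columns. Suppose that $p_l\neq0$ for some $l\in U$. Then column $l$ lies in the span of the others, and replacing it by a vector outside that span raises the rank. This contradicts general position.\done

\head{Proof of Proposition 1.} (i) An admissible $y$ gives an allowed pair $\eta=(y_i)_{i\notin O}$, $b=d(y)$. Conversely, given an allowed pair, consider the linear program
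\[
\min\{\rho(\theta,y):\ y\ge0,\ \ y_i\ge\eta_i\text{ for }i\notin O,\ \ d(y)\ge b\}.
\]
It is feasible, because population 1 is cheap. For each feasible $y$ and each $\epsilon>0$, the vector $y+\epsilon x^\circ$ is admissible. So $C(\theta)$ is the infimum of the values of these programs. The dual program maximizes $\sum_{i\notin O}\eta_i\phi_i+\lambda\cdot b$ over $\phi,\lambda\ge0$ with $\phi_i+\lambda\cdot d_i=z^*-\mu_i$ for all $i$. This is the maximum in (\ref{dual}).

(ii) By (i) it suffices to show that (\ref{info}) is equivalent to $\eta_iK_i\ge1$ for all $i\notin O$. If $\theta'\in\Delta(\theta)$, weak duality gives an $i\notin O$ with $E_{\theta_i'}(X+\lambda\cdot D)>z^*$. So these inequalities are sufficient.

For necessity, take $i\notin O$ and $\nu$ as in the definition of $K_i$. Let $\theta'$ be $\theta$ with $\theta_i$ replaced by $\nu$. Suppose that $z^*(\theta')\le z^*(\theta)$, and let $\lambda'\in\Lambda(\theta')$. Since $\phi_i(\lambda)>0$, the vector $\lambda+\epsilon(\lambda'-\lambda)$ belongs to $\Lambda(\theta)$ for small $\epsilon>0$. So $\lambda'=\lambda$, which contradicts the choice of $\nu$. Hence $z^*(\theta')>z^*(\theta)$.

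If $U=\emptyset$, then $\theta'\in\Delta(\theta)$ and we are done. If the families are convex, use $(1-\epsilon)\nu+\epsilon\theta_i$ in place of $\nu$, with $\epsilon>0$ small. This does not increase the information number, and it satisfies the covariance condition. The minors of the matrix of mean gains are polynomials in $\epsilon$. Those that are nonzero at $\epsilon=1$ vanish at only finitely many $\epsilon$. So we can arrange that $\theta'$ is in general position.\done

\head{Proof of Lemma 2.} (i) Suppose that $p\in\mathcal T$ and $p\cdot d_i\le0$ for all $i\in O$. By (\ref{sc}), $\lambda^*+\epsilon p\in\Lambda(\theta)$ for small $\epsilon>0$. Then (R1) gives $p_U=0$. Complementary slackness with $x^*$ gives $p_l=0$ for $l\notin J$ and $p\cdot d_i=0$ for $i\in O$. So $p\in H$. Thus $\max_{i\in O}p\cdot d_i$ is positive on the unit sphere of the closed cone $\mathcal T\cap H^\perp$. The first inequality follows by compactness, since $p\cdot d_i=\bar p\cdot d_i$ for $i\in O$.

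For the second, write $p\cdot D=t+p_U\cdot D_U$, where $t=\sum_{l\notin U}p_ld_{il}$. As $p$ ranges over $\R^L_+$, the pair $(t,p_U)$ ranges over a closed cone. By (R2), the quadratic form $E_{\theta_i}(t+p_U\cdot D_U)^2$ vanishes on this cone only at the origin. Use compactness again.

(ii) Under any parameter, Hoeffding's lemma gives
\begin{equation}\label{hoef}
\Psi_i(p)\le\exp\big(-p\cdot d_i+L|p_U|^2/2\big).
\end{equation}
The mean gains under $\theta^n$ and $\theta$ differ only in the coordinates in $U$. So, for large $n$, part (i) gives $\max_{i\in O}p^n\cdot d_i(\theta^n)\ge\kappa|p_U^n|/2$. Since $p^n\in Q(\theta^n)$, (\ref{hoef}) forces $|p^n_U|>\kappa/L$. Hence $p_U\neq0$.

For $i\in O$, the function $t\mapsto\Psi_i(tp)$ is therefore strictly convex, by (R2). It equals 1 at $t=0$, and by continuity it is at least 1 at $t=1$. So it exceeds 1 for $t>1$. The last assertion follows because $0\notin Q(\theta)$.\done

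\head{Proof of Lemma 3.} Put $\bar T(n)=\sum_{i\notin O}T_i(n)$. By (\ref{sc}) and (\ref{reg}),
\begin{equation}\label{tbar}
E_\theta\bar T(n)=o(n^a)\quad\text{for all }a>0 .
\end{equation}
Let primes denote quantities under $\theta'$, and take $\lambda'\in\Lambda(\theta')$. Under $\theta'$, the process $\zeta_n=Z_n-\sum_id_i'T_i(n)$ is a martingale with bounded increments. The variable
\[
\Xi_n=\sum_i\phi'_i(\lambda')T_i(n)+\lambda'\cdot Z_n=\sum_i\big(z^*(\theta')-\mu_i'\big)T_i(n)+\lambda'\cdot\zeta_n
\]
is nonnegative and has mean $R_\pi(\theta',n)$. For $i\in O$ we have $z^*(\theta)-\mu_i'=\lambda^*\cdot d_i'$. Together with $\lambda^*\cdot Z_n\ge0$, this gives
\[
\Xi_n\ge n\big(z^*(\theta')-z^*(\theta)\big)-O\big(\bar T(n)+|\zeta_n|\big).
\]
For small $\epsilon>0$, the inequalities of Markov and Azuma now give $P_{\theta'}(\bar T(n)\le\epsilon n)=o(n^{a-1})$. By (\ref{tbar}), $P_\theta(\bar T(n)>\epsilon n)=o(n^{a-1})$.

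The Bretagnolle--Huber inequality and the chain rule \cite[Theorem 14.2, Lemma 15.1]{LS20} state that, for every event $G$ of the first $n$ periods,
\[
P_\theta(G)+P_{\theta'}(G^c)\ge\frac12\exp\Big(-\sum_iE_\theta T_i(n)I(\theta_i,\theta_i')\Big).
\]
Take $G=\{\bar T(n)>\epsilon n\}$, take logarithms, and let $a\to0$.\done

\head{Proof of Lemma 4.} Write $\min_{i\in O}\Psi_i(p)=1+\alpha$ with $\alpha>0$, and put $F_t=e^{-p\cdot Z_t}$. By feasibility $F_t\le1=F_0$. Given the past and $A_{t+1}$, the mean of $F_{t+1}$ is therefore at least $(1+\alpha)(F_t-1\{A_{t+1}\notin O\})$. Take expectations, sum over $t<n$, and use Jensen's inequality and (\ref{tbar}):
\[
\sum_{t<n}e^{-p\cdot E_\theta Z_t}\le\sum_{t<n}E_\theta F_t\le\frac{1+\alpha}\alpha\,E_\theta\bar T(n)=o(n^{\epsilon}).
\]
Each $t<n$ in the exceptional set contributes at least $n^{\epsilon-1}$ to the left side. So there are $o(n)$ of them.\done

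\head{Proof of Lemma 5.} (i) Consider the partial sums of the gains of the prescribed samples. Let $\Gamma\ge0$ be the largest amount by which a coordinate of a partial sum falls below $0$, or coordinate $l$ of the full sum falls below $m^{10}b_l+m^8$. The number of extra samples is at most $1+(\Gamma+1)/\delta$. Always $\Gamma=O(Y_mm^{10})$, which bounds the length.

Suppose that the plan fits $\theta$. The mean gain of a full sweep is at least $m^8b_l-k$ in coordinate $l$, and a partial sweep has $O(Y_mm^8)$ samples. By Doob's $L^2$ inequality, the largest deviation of the partial sums from their means has expectation $O(Y_m^{1/2}m^5)$. Hence $E_\theta\Gamma=O(Y_mm^8)$. The loss of the prescribed samples is $m^{10}\rho(\theta,y)+O(m^2)$, which proves (i).

(ii) For the tuple $f$ given by (\ref{cover}), the exponential of the test sum has mean at most 1. Apply Markov's inequality.

(iii) Each of the finitely many test sums has $O(m^{10})$ independent bounded terms and mean at least $(1+\gamma)m^{10}-O(m^2)$. Here the constants depend only on the plan. Apply Hoeffding's inequality.\done

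\head{Proof of Lemma 6.} (i) Take $\lambda$ as in the definition of $V_s$. Then $z^*-\mu_i=\lambda\cdot d_i$ for $i\in O$. If the block ends after $\sigma$ periods, optional stopping shows that the truncated loss has mean
\begin{equation}\label{closs}
\sum_{l\in J}\lambda_l\,E_\theta u_{t\wedge\sigma,\,l}.
\end{equation}
The stopping rule gives $u_{t\wedge\sigma,l}\le m^{14}+1$ for $l\in J$.

(ii) Throughout, $m$ exceeds a bound that depends only on $\theta$. Note that $\mathcal P\subseteq\mathcal T$, that $|p|\le Y_m+L$ on $\mathcal P$, and that $\Psi_i(\bar p)=\Psi_i(p)$ for $i\in O$. We first show that
\begin{equation}\label{margin}
\min_{i\in O}\Psi_i(p)\le1-4m^{-3}\qquad\text{for }p\in\mathcal P\text{ with }|\bar p|\ge m^{-2}.
\end{equation}
If $|p_U|\le\kappa/L$, then Lemma 2(i) and (\ref{hoef}) bound the minimum by $e^{-\kappa|\bar p|/2}$, which suffices.

Otherwise write $p=q-q'$ as in the definition of $\mathcal P$. Then $|q_U|\ge\kappa/(2L)$. Put $t_0=1-1/(3m)$ and $\tilde q=q/t_0$. We have $\tilde q\cdot\beta<1-1/(2m)$. Since the inputs are good, $\tilde q\notin Q(\theta)$, so $\Psi_i(\tilde q)\le1$ for some $i\in O$.

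The function $\psi(t)=\Psi_i(t\tilde q)$ has $\psi(0)=1$ and $\psi(1)\le1$. Since $\sum_l\tilde q_l\le Y_m$, Lemma 2(i) gives, on $[0,1]$,
\[
\psi''\ge e^{-Y_m}\kappa|\tilde q_U|^2\ge\frac{\kappa^3}{4L^2\log m}.
\]
Hence
\[
\Psi_i(q)=\psi(t_0)\le1-\frac{t_0(1-t_0)\,\kappa^3}{8L^2\log m}.
\]
As $\Psi_i(p)\le e^{L/m^2}\Psi_i(q)$, this proves (\ref{margin}).

Next we bound the drift of $e^W$. The gradient of $W$ is $-p(u)$. It is $m^{-4}$-Lipschitz, because projection on a convex set is nonexpansive. So
\begin{equation}\label{smooth}
W(u+D)\le W(u)-p(u)\cdot D+L/(2m^4).
\end{equation}
If $|p(u)|\ge m^{-2}$, then by (\ref{acc}) and (\ref{margin}) the sampled population has $\Psi_i(p(u))\le1-2m^{-3}$. By (\ref{smooth}),
\[
E_{\theta_i}e^{W(u+D)}\le(1-m^{-3})e^{W(u)}.
\]

Now suppose that $|p(u)|<m^{-2}$. Every $p\in\mathcal T$ with $|p|\le m^{-2}$ belongs to $\mathcal P$, as one sees by splitting it into positive and negative parts. Since $p(u)\in\mathcal T\cap H^\perp$, we have $t\,p(u)\in\bar{\mathcal P}$ for all $t$ near 1. The first order condition in $t$ gives $W(u)=m^4|p(u)|^2/2<1/2$. Then $W(u+D)\le1$ by (\ref{smooth}).

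Let the process $u_t$ continue forever, ignoring the stopping rules. The two cases give $E_\theta e^{W(u_{t+1})}\le(1-m^{-3})E_\theta e^{W(u_t)}+e$. Since $W(0)=0$,
\begin{equation}\label{mom}
E_\theta e^{W(u_t)}\le3m^3\qquad\text{for all }t .
\end{equation}

As $u_t\in H^\perp$, we have $W(u_t)\ge-p\cdot u_t-m^4|p|^2/2$ for every $p\in\mathcal P$. Let $e_l$ be the $l$th unit vector. The choices $p=\pm m^{-2}e_l$ give
\begin{equation}\label{two}
-u_{t,l}\le m^2\big(W(u_t)+1\big)\ \text{ for all }l,\qquad u_{t,l}\le m^2\big(W(u_t)+1\big)\ \text{ for }l\in J .
\end{equation}
If $\tau_l+u_{t,l}<1$, the choice $p=(1-1/m)e_l/\beta_l$ and the bound $S\ge m^{10}$ give
\[
W(u_t)\ge(1-1/m)(S-Y_m)-m^4Y_m^2/2\ge(1-2/m)S .
\]
If $u_{t,l}>m^{14}$ with $l\in J$, the same conclusion follows from (\ref{two}) and $S\le m^{11}$. By (\ref{mom}) and a union bound, the probability that a stopping rule applies during the block is at most
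\begin{equation}\label{stop}
2e^{(1-3/m)S}\cdot3m^3e^{-(1-2/m)S}\le6m^3e^{-m^9}.
\end{equation}
By (\ref{mom}) and (\ref{two}), the probability that some $u_{t,l}<-m^8$ at the full length is at most $3m^3e^{1-m^6}$. So the block fails with probability at most $e^{-m}$.

Finally, for $l\in J$, (\ref{mom}), (\ref{two}) and Jensen's inequality give $E_\theta|u_{t,l}|\le m^2(1+\log(3m^3))$ at every fixed $t$. An early stop adds at most $m^{14}+1$ times the probability in (\ref{stop}). So (\ref{closs}) is at most $O(m^3)$.\done

\head{Proof of Lemma 7.} For a pattern $s$ and a rational $a>0$, put $\Theta(s,a)=\{\theta\in\Theta(s):C(\theta)<a\}$. Put also $\Theta(s,\infty)=\Theta(s)$.

{\sl These sets are $\sigma$-compact.} The set $\Theta$ is open in a $\sigma$-compact metric space, so it is $\sigma$-compact. The set $\Theta(s)$ is the projection of the set of triples $(\theta,x^*,\lambda^*)$ in which $x^*,\lambda^*$ is an optimal pair satisfying (\ref{sc}) for $s$. This set of triples is defined by finitely many equalities and inequalities between continuous functions. Hence $\Theta(s)$ is $\sigma$-compact.

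Next, let $\theta^n\to\theta$ in $\Theta(s)$, within one product of the compact sets in (C). Let $y^n$ be admissible for $\theta^n$, with $y^n\to y>0$. We show that $y$ is admissible for $\theta$. Clearly $d(y)\ge0$. Each $p\in Q(\theta)$ belongs to $Q(\theta^n)$ for large $n$, so (\ref{res}) passes to the limit.

Given $\theta'\in\Delta(\theta)$, put $\tilde\theta^n_i=\theta^n_i$ for $i\in O$. For $i\notin O$, use (C) to choose $\tilde\theta^n_i\to\theta'_i$ with $\limsup_nI(\theta^n_i,\tilde\theta^n_i)\le I(\theta_i,\theta_i')$. Since $\Theta$ is open and $z^*$ is continuous, $\tilde\theta^n\in\Delta(\theta^n)$ for large $n$. So (\ref{info}) also passes to the limit.

Thus the pairs $(\theta,y)$ with $\theta\in\Theta(s)$, $y$ admissible and $\rho(\theta,y)<a$ form a $\sigma$-compact set. Its projection is $\Theta(s,a)$.

{\sl Each $\theta\in\Theta(s,a)$ is fitted by a plan of level $j$ with $\rho(\theta,y)<a$.} We use the Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ}:
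\[
I(\nu,\nu')=\sup\Big\{\int f\,d\nu-\log\int e^f\,d\nu':\ f\text{ bounded and continuous}\Big\}.
\]
In particular, $I$ is lower semicontinuous. If $a<\infty$, take an admissible $y'$ with $\rho(\theta,y')<a$. For small $\epsilon>0$ put
\[
y^w=(1+\epsilon)y'+2\epsilon x^\circ+wx^*,\qquad b=d\big((1+\epsilon)y'+\epsilon x^\circ\big).
\]
If $a=\infty$, put $y^w=2wx^\circ$ and $b=w\,d(x^\circ)$. In both cases, for large $w$, we have $\rho(\theta,y^w)<a$ and the first three conditions of (\ref{fit}). For $a=\infty$ this uses Lemma 2(ii).

The compact sets
\[
\Big\{\theta'\in B_j(s):\ \sum_iy_i^wI(\theta_i,\theta'_i)\le1\Big\}
\]
decrease in $w$. Suppose that $\theta'$ belongs to all of them. If $a=\infty$, then $\theta'=\theta\in V_s$, which is impossible. If $a<\infty$, then $\theta'_i=\theta_i$ for $i\in O$, and $\theta'\notin\Delta(\theta)$ by (\ref{info}). So $x^*$ is optimal under $\theta'$. Complementary slackness and (\ref{sc}) give $\theta'\in V_s$, which is again impossible. Hence these sets are empty for large $w$. Fix such a $w$ and put $y=y^w$.

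For each $\theta'\in B_j(s)$, the Donsker--Varadhan formula now gives a tuple $f$ with $\sum_iy_i\int f_i\,d\theta_i>1$ and $\int e^{f_i}d\theta_i'<1$ for all $i$. The latter inequalities persist near $\theta'$. By compactness, finitely many tuples give (\ref{cover}). A small $\gamma$ completes the plan.

{\sl The lists.} Write each $\Theta(s,a)$ as a countable union of nonempty compact sets. Enumerate all these sets as $E_1,E_2,\dots$, with repetitions allowed, and let $\alpha_r$ be the value of $a$ that belongs to $E_r$. Put
\[
E^j=E_1\cup\dots\cup E_j,\qquad a_j(\theta)=\min\{\alpha_r:\ r\le j,\ \theta\in E_r\}.
\]
Then $a_j(\theta)\to C(\theta)$.

To a plan of level $j$ and a label $a$, attach the set $G$ of those $\theta\in E^j$ that the plan fits with $\rho(\theta,y)<a$. This set is open in $E^j$. Indeed, the finitely many sets $E^j\cap\Theta(s)$ are compact and disjoint, so each is open in $E^j$. Within $\Theta(s)$, the third condition of (\ref{fit}) is open by Lemma 2(ii) and $b>0$. The other conditions are open by continuity.

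For each $r\le j$, cover $E_r$ by finitely many sets $G$ with label $\alpha_r$. Their plans, with their labels, form the $j$th list.

{\sl The selection rule.} Let $h_1,h_2,\dots$ be continuous functions, bounded by 1, that determine weak convergence. Put
\[
\mathrm{dist}(\theta,\theta')=\sum_{i=1}^k\sum_{r\ge1}2^{-r}\Big|\int h_r\,d\theta_i-\int h_r\,d\theta_i'\Big| .
\]
On the compact set $E^j$ this metric induces our topology. By compactness there is $\epsilon_j>0$ with the following property. For every $r\le j$ and $\theta\in E_r$, the points of $E^j$ within distance $2\epsilon_j$ of $\theta$ all lie in one listed set $G$ with label $\alpha_r$.

Call an entry of the list eligible if $\mathrm{dist}(\hat\theta,E^j\setminus G)>\epsilon_j$. Select the first eligible entry with the least label, or the first entry if none is eligible. Suppose that $\theta\in E^j$ and $\mathrm{dist}(\hat\theta,\theta)\le\epsilon_j$. Then every eligible entry has $\theta\in G$, and an entry with label $a_j(\theta)$ is eligible. So the selected plan fits $\theta$ and has $\rho(\theta,y)\le a_j(\theta)$.

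Finally, Hoeffding's inequality for finitely many $h_r$ shows that $P_\theta(\mathrm{dist}(\hat\theta,\theta)>\epsilon_j)$ is exponentially small in $m^8$, uniformly in $\theta$. It is therefore at most $e^{-m}$ for all $m$ beyond a bound that depends only on $j$.\done

\end{document}
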